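# Path Distances on Arbitrary Data: A Dimension-Free Variational Formula and Exact Limits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-weighted shortest path distances (PWSPDs), also called sample Fermat distances, are analyzed without assuming a manifold, a density or a bounded dimension. For every probability measure on every separable metric space, and every sample size, we show that the PWSPD is given by a deterministic linear program, up to a factor depending only on the power $p$. The factor has optimal order, and for most sample sizes it tends to one as the dimension of the data grows. We then evaluate the program. For log-concave data it reduces, up to constants, to one-dimensional integrals. On manifolds of intrinsic dimension $d\to\infty$ we obtain closed-form limits for nearby and for distant points. These give the asymptotics of the percolation time constant, show that consistency requires exactly $n^{1/d}\to\infty$, and determine the exponential number of nearest neighbors needed for a 1-spanner. For high-dimensional mixtures with $n=e^{Rd}$ samples, the limit is a nonlocal distance defined by relative entropy constraints.

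## 1 Introduction

Shortest paths through a data set are widely used to compare points in a way that respects both the shape and the density of the data. Their theory describes a single regime: the data lie on a fixed manifold, have a density bounded below, and are sampled ever more finely. Many standard models, such as Gaussian mixtures with many features or random functions, lie outside this regime. This article determines what path distances measure in general.

### 1.1 Path Distances and Spread Chains

Let $(\mathcal M,\delta)$ be a separable metric space, $\nu$ a Borel probability measure on it, and $\mathcal X_n=\{X_1,\dots,X_n\}$ an i.i.d. sample from $\nu$. Fix $p>1$ and distinct points $x,y\in\mathcal M$.

**Definition 1.1.** A *chain* is a finite, possibly empty, sequence $Z=(Z_1,\dots,Z_N)$ in $\mathcal M$. With $Z_0=x$ and $Z_{N+1}=y$, set
$$\operatorname{cost}(Z)=\sum_{i=0}^{N}\delta(Z_i,Z_{i+1})^p .$$
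The *PWSPD* $\ell_p(x,y)$ is the $p$-th root of the least cost of a chain of distinct sample points. A minimizing chain is a *geodesic*.

Suppose $\mathcal M$ is a smooth compact $d$-dimensional manifold and $\nu$ has a smooth positive density $f$. It is known [15, 13, 9] that
$$\lim_{n\to\infty}n^{\frac{p-1}{d}}\ell_p^p(x,y)=\mu_{p,d}\,\mathcal L_p^p(x,y),\qquad \mathcal L_p^p(x,y)=\inf_\gamma\int_\gamma f^{-\frac{p-1}{d}}\,ds, \tag{1.1}$$
where $\mu_{p,d}$ is the time constant of Euclidean first passage percolation [14]. Its value is unknown for $d\ge2$.

Our starting point is the work of Little, McKenzie and Murphy [18]. They gave a rate in (1.1) for uniform data, and bounded the number of nearest neighbors needed to compute $\ell_p$. Their bound is exponential in $d$. Their experiments suggest that it is pessimistic, and they ask what happens when the data do not lie on a manifold.

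Later work treats rates for nonuniform densities [12] and more general costs [11], still in fixed dimension. Taupin and Chazal [23] point out that there are no convergence guarantees for $\ell_p$ even for a mixture of measures of different dimensions, and they propose another metric. Poor empirical behavior in high dimension is reported in [21].

We replace $\mathcal L_p$ by a quantity that is defined for every $\nu$.

**Definition 1.2.** A random chain, or random finite configuration, $Z$ is *$\lambda$-spread* if for all $k\ge1$ and all measurable $g\ge0$,
$$\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}g(Z_{i_1},\dots,Z_{i_k})\le\lambda^k\int g\,d\nu^{\otimes k}.$$
The *spread cost* is
$$\Lambda_\lambda=\Lambda_\lambda(x,y)=\inf\{\mathbb E\operatorname{cost}(Z): Z\text{ is a $\lambda$-spread chain}\}.$$

This is a linear program in the law of $Z$, and no sample appears in it. One bounds it from above by writing down a random path, and from below by computing expected numbers of paths. The function $\lambda\mapsto\Lambda_\lambda$ is nonincreasing. Since $\mathbb EN\le\lambda$, Jensen's inequality gives $(1+\lambda)^{1-p}\delta(x,y)^p\le\Lambda_\lambda\le\delta(x,y)^p$.

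The notion of spread is due to Talagrand [22]. It determines thresholds of monotone properties up to a logarithmic factor [10], and that factor is necessary in general. For PWSPDs no logarithm is lost.

### 1.2 Summary of Contributions

We make three contributions. First, we prove that for all spaces, measures and sample sizes,
$$\Lambda_n^{1/p}\le\big(\mathbb E\,\ell_p^p\big)^{1/p}\le 3p\,\Lambda_n^{1/p},$$
with two-sided tail bounds (Theorem 2.3). If $\nu$ has dimension at least $d$, the relative error in $\ell_p^p\approx\Lambda_n$ is $O(\log d/d)$ on average over sample sizes (Corollary 2.5). For log-concave $\nu$, in finite or infinite dimension, we evaluate $\Lambda_n$ up to constants depending only on $p$ (Theorem 2.6). The main outside input is a thinning theorem of Fang and Wang [8], which builds on work of Li [17].

Second, we compute PWSPDs exactly in high dimension. On manifolds we find the limit at the nearest neighbor scale (Theorem 3.4) and at the macroscopic scale (Theorem 5.1). In particular,
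$$\mu_{p,d}\sim\frac{p^{p/2}}{(p-1)^{(p-1)/2}}\Big(\frac{d}{2\pi e}\Big)^{\frac{p-1}{2}}\qquad(d\to\infty).$$
For mixtures of product measures we find the limit at every exponential sample size (Theorem 5.3).

Third, we show that in high dimension the $k$-nearest neighbor ($k$NN) graph becomes a 1-spanner at $k=(s_p+o(1))^d$, for an explicit $s_p$ that does not depend on the density or the manifold (Theorem 4.1). The exponential rate found in [18] is optimal for $p\le4$, and is not optimal for large $p$.

### 1.3 Notation

| Notation | Definition |
|---|---|
| $B(z,h)$ | closed ball of radius $h$ about $z$ |
| $\omega_d$ | volume of the unit ball of $\mathbb R^d$ |
| $\mathscr D(x,y)$ | geodesic distance on a manifold |
| $H_\lambda$ | Poisson process with intensity $\lambda\nu$ |
| $Z^\alpha$ | $Z$ with each point kept independently with probability $\alpha$ |
| $Z_S$ | the points $(Z_i)_{i\in S}$ |
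| $\mathrm{KL}$ | relative entropy |
| $a\lesssim b$, $a\asymp b$ | $a\le Cb$; both $a\lesssim b$ and $b\lesssim a$ |

Configurations are multisets, and points are distinct if their indices are. The *length* of a path is the sum of its edge lengths. A path of length $L$ with $m$ edges costs at least $L^pm^{1-p}$. We use the bound $\omega_d\le(2\pi e/d)^{d/2}$, which is an equality up to a factor $e^{o(d)}$. In Section 2, constants depend only on $p$ unless stated otherwise.

## 2 Variational Analysis: Arbitrary Data

A geodesic of the sample is itself a spread chain, so $\Lambda_n$ is a lower bound for $\mathbb E\ell_p^p$. The content of the formula is the converse. It rests on two facts: thinning a chain changes its cost by a bounded factor, and a thinned spread chain fits inside a Poisson sample.

### 2.1 Thinning Spread Chains

**Lemma 2.1.** *Let $a_p(\alpha)=\sum_{j\ge1}j^p\alpha^2(1-\alpha)^{j-1}$. Then $\mathbb E\operatorname{cost}(Z^\alpha)\le a_p(\alpha)\,\mathbb E\operatorname{cost}(Z)$ for every random chain. Consequently, for $K\ge1$,*
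$$\Lambda_\lambda\lesssim K^{p-1}\Lambda_{K\lambda}. \tag{2.1}$$

*Proof.* An edge of $Z^\alpha$ that replaces a block of $j$ edges costs at most $j^{p-1}$ times their total cost. Given $Z$, the size of the block containing a fixed edge is dominated by $G_1+G_2-1$, where the $G_i$ are independent geometric variables with parameter $\alpha$. This sum equals $j$ with probability $j\alpha^2(1-\alpha)^{j-1}$, which proves the first claim. If $Z$ is $K\lambda$-spread, then $Z^{1/K}$ is $\lambda$-spread. Since $a_p(\alpha)\lesssim\alpha^{1-p}$, we get (2.1). ∎

We also record that
$$a_p(\alpha)\le1+C(1-\alpha)\ \text{ for }\alpha\ge\tfrac12,\qquad 2a_p(\tfrac12)=\sum_{j\ge1}j^p2^{-j}\le(3p)^p. \tag{2.2}$$
The last bound follows from $j^p2^{-j/2}\le(1.07p)^p$ and $\sum_{j\ge1}2^{-j/2}<2.5$.

The next lemma is the Poisson form of the theorem of Fang and Wang [8], who settled a conjecture of Talagrand by adapting Li's Fourier argument [17]; see also [19]. We include a proof along those lines because we need $\alpha$ close to one. A class of finite configurations is *decreasing* if it is closed under deleting points.

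**Lemma 2.2.** *Let $Z$ be $\lambda$-spread, $\alpha\in(0,1)$ and $\kappa=\alpha/(1-\alpha)$. For every measurable decreasing class $\mathcal A$,*
$$\mathbb P[H_{\kappa\lambda}\in\mathcal A]\le\mathbb P[Z^\alpha\in\mathcal A].$$

*Proof.* Let $g=\mathbf 1_{\mathcal A}$, $H=H_{\kappa\lambda}$ and $\beta=\mathbb Eg(H)$. Write $\nabla_zg(\eta)=g(\eta\cup\{z\})-g(\eta)$ and
$$g_k(z_1,\dots,z_k)=\mathbb E\,\nabla_{z_1}\cdots\nabla_{z_k}g(H),\qquad g_0=\beta .$$
The Fock space identity for square integrable functions of a Poisson process [16, Theorem 1.1] states that
$$\sum_{k\ge0}\frac{(\kappa\lambda)^k}{k!}\int g_k^2\,d\nu^{\otimes k}=\mathbb Eg(H)^2=\beta. \tag{2.3}$$

Let $\chi_i=1$ if $Z_i$ is kept, and $\chi_i=-\kappa$ otherwise. Given $Z$, these variables are independent, with mean $0$ and variance $\kappa$. Define
$$V=\sum_{S\subset\{1,\dots,N\}}g_{|S|}(Z_S)\prod_{i\in S}\chi_i=\mathbb E_H\Big[\prod_{i=1}^N(1+\chi_i\nabla_{Z_i})\,g(H)\Big].$$
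The operator $1+\nabla_z$ adds the point $z$. Thus $V$ is a combination of values of $g$ on configurations containing $Z^\alpha$, and it vanishes when $Z^\alpha\notin\mathcal A$.

We have $\mathbb EV=\beta$. By orthogonality, the spread condition and (2.3),
$$\mathbb EV^2=\mathbb E\sum_S\kappa^{|S|}g_{|S|}(Z_S)^2\le\beta.$$
Cauchy–Schwarz now gives $\beta^2\le\beta\,\mathbb P[Z^\alpha\in\mathcal A]$. ∎

### 2.2 The Variational Formula

**Theorem 2.3.** *For every $(\mathcal M,\delta,\nu)$, all $x\ne y$ and all $n\ge1$, the PWSPD $\ell_p=\ell_p(x,y)$ satisfies*
$$\Lambda_n\le\mathbb E\,\ell_p^p\le(3p)^p\Lambda_n, \tag{2.4}$$
$$\mathbb P\big[s^{1-p}\Lambda_n\le\ell_p^p\le s^{p-1}\Lambda_n\big]\ge1-Ce^{-cs}\qquad(s\ge1). \tag{2.5}$$
*Moreover, for $K\ge4$ and $\epsilon>0$,*
$$\mathbb P[\ell_p^p<\Lambda_{Kn}]\le\frac1K,\qquad \mathbb E\,\ell_p^p\le(1+CK^{-1/2})\Lambda_{n/K}, \tag{2.6}$$
$$\mathbb P\big[\ell_p^p>(1+\epsilon)\Lambda_{n/K}\big]\le4e^{-c_\epsilon K}. \tag{2.7}$$
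*The constants $C,c>0$ depend only on $p$, and $c_\epsilon>0$ only on $p$ and $\epsilon$.*

*Proof.* **Lower bounds.** Choose a geodesic, breaking ties by index. It is a subset of the sample, so it is $n$-spread. This gives the left side of (2.4). Conditioned on an event of probability at least $1/K$, the geodesic is $Kn$-spread. Hence $\{\ell_p^p<\Lambda_{Kn}\}$ cannot be such an event, which gives the first part of (2.6).

**Upper bounds.** Let $T(\eta)$ be the least cost of a chain in the configuration $\eta$. The classes $\{T>t\}$ are decreasing. Integrating Lemma 2.2 over $t$ and using Lemma 2.1 gives
$$\mathbb E\,T(H_{\kappa\lambda})\le a_p\Big(\frac{\kappa}{1+\kappa}\Big)\Lambda_\lambda\qquad(\kappa,\lambda>0). \tag{2.8}$$
Conditioning on the number of Poisson points gives
$$\mathbb P[T(H_\theta)>t]\ge\mathbb P[|H_\theta|\le n]\;\mathbb P[\ell_p^p>t]. \tag{2.9}$$

For $\theta=n$, the first factor on the right is at least $1/2$. With $\kappa=1$ and (2.2), this proves (2.4). For $\theta=n/\sqrt K$, that factor is at least $1-K^{-1/2}$. With $\kappa=\sqrt K$ and $\lambda=n/K$, this proves the second part of (2.6).

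Next choose $\kappa$ so that the factor in (2.8) is at most $1+\epsilon/2$. The process $H_n$ contains $\lfloor K/\kappa\rfloor$ independent copies of $H_{\kappa n/K}$. By Markov's inequality, each copy has $T>(1+\epsilon)\Lambda_{n/K}$ with probability at most $(1+\epsilon/2)/(1+\epsilon)$. Together with (2.9), this proves (2.7). Taking $\epsilon=1$ and using (2.1) gives the upper tail in (2.5).

**Lower tail.** We remove a small core of points, as in the proof of the sunflower lemma in [2]. Let $t=s^{1-p}\Lambda_n$, $A=\{\ell_p^p\le t\}$, and suppose $\beta=\mathbb P[A]>0$. For $0\le j\le n$ and $z\in\mathcal M^j$, let $q(z)$ be the probability of $A$ when the first $j$ sample points are set equal to $z$.

Choose $(j,z)$ so that $2^{-j}q(z)$ is at least half of its supremum. The supremum is at least $\beta$, so $j\le1+\log_2(1/\beta)$. Fix these $j$ points and condition the others on $A$. By symmetry, any $k\ge1$ of the others have joint density
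$$q(z,w)/q(z)\le2^{k+1}\le4^k$$
with respect to $\nu^{\otimes k}$. They therefore form a $4n$-spread configuration.

Delete the $j$ fixed points from the geodesic. What remains is a $4n$-spread chain of cost at most $(j+1)^{p-1}t$. By (2.1),
$$\Lambda_n\lesssim\Lambda_{4n}\le\big(2+\log_2(1/\beta)\big)^{p-1}s^{1-p}\Lambda_n .$$
Hence $\beta\le Ce^{-cs}$. ∎

The factor $3p$ cannot be replaced by $o(p)$. Let $\nu$ be uniform on $[0,1]$, with $x=0$ and $y=1$. Taking one uniform point from each of $n$ equal subintervals gives $\Lambda_n\le(2/n)^{p-1}$. On the other hand, $n^{p-1}\mathbb E\ell_p^p\to\Gamma(p+1)\ge(p/e)^p$; see [5].

### 2.3 The Role of Dimension

By (2.6), the formula is nearly exact whenever a constant factor in the sample size has little effect. This is typical in high dimension. To quantify it we use a counting bound.

**Lemma 2.4.** *Let $Z$ be $\lambda$-spread and $L>0$. Let $\psi$ be nondecreasing and log-concave, with $\lambda\nu(B(z,h))\le\psi(h)$ for $z\in B(x,L)$ and $h\le L$. The probability that some path from $x$ through $m$ distinct points of $Z$ has length at most $L$ is at most $(4\psi(2L/m))^m$.*

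*Proof.* Round the edge lengths up to positive multiples $h_i$ of $L/m$. Then $\sum h_i\le2L$, which leaves at most $\binom{2m}{m}\le4^m$ choices. For each choice, the expected number of paths is at most $\prod\psi(h_i)\le\psi(2L/m)^m$. ∎

**Corollary 2.5.** *Suppose that $\nu(B(z,h))\le Ah^d$ for all $z$ and $h$, where $A<\infty$ and $d\ge2$. Then*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\mathbb E\Big|\frac{\ell_p^p}{\Lambda_n}-1\Big|\le C\,\frac{\log d}{d},$$
*where $C$ depends only on $p$. If the hypothesis holds for every $d$, the limit is zero.*

*Proof.* Apply Lemma 2.4 with $L=\delta(x,y)$ and $m=\lceil2L(8A\lambda)^{1/d}\rceil$. Every $\lambda$-spread chain then costs at least $L^pm^{1-p}$ with probability at least $1/2$. So the nonnegative, nondecreasing function $G(u)=\log(L^p/\Lambda_{e^u})$ satisfies $G(u)\le\frac{p-1}{d}u+O(1)$ as $u\to\infty$.

Let $K=d^2$, $W=\ell_p^p/\Lambda_n$ and $\xi_n=\log(\Lambda_{n/K}/\Lambda_{Kn})$. By (2.4) and (2.6),
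$$\mathbb E|W-1|=\mathbb EW-1+2\,\mathbb E(1-W)_+\lesssim K^{-1/2}+\xi_n .$$
With $U=\log(N+1)$, monotonicity gives
$$\sum_{n\le N}\frac{\xi_n}{n}\le2\int_0^U\big[G(u+\log K)-G(u-\log2K)\big]du\le2\log(2K^2)\,G(U+\log K).$$
Divide by $\log N$. ∎

For log-concave data, $\Lambda_n$ can be evaluated at every sample size. This class includes all Gaussian measures and the uniform measures on convex bodies, however thin. Define the mass radius and its local infimum by
$$r_n(w)=\min\{h:\nu(B(w,h))\ge1/n\},\qquad g_z(s)=\inf_{w\in B(z,s)}r_n(w).$$

**Theorem 2.6.** *Let $\nu$ be an atomless log-concave probability measure on a separable Banach space, and let $n\ge2$. With constants depending only on $p$,*
$$\mathbb E\,\ell_p^p(x,y)\asymp\Lambda_n(x,y)\asymp\sum_{z\in\{x,y\}}\int_0^{\|x-y\|}\min\{s,g_z(s)\}^{p-1}ds. \tag{2.10}$$

The proof is in Appendix A. Replacing the density by a mass radius is the idea behind the metric of [23]. Theorem 2.6 shows that on log-concave data the PWSPD already makes this replacement, at mass $1/n$.

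## 3 Local Analysis: High Intrinsic Dimension

We now find exact constants. High-dimensional limits are known for the lattice time constant [3] and for continuum percolation [20]. Here Theorem 2.3 reduces the construction of short paths to an entropy computation for a Gaussian bridge.

**Assumption 1.** Fix $\zeta,\Delta,F>0$. For each $d$, let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected $d$-dimensional manifold without boundary, with reach at least $\zeta$ and geodesic diameter at most $\Delta$. The ambient dimension $D$ is arbitrary, and $\delta$ is the Euclidean distance. The measure $\nu$ has a positive density $f$ with
$$|\log f(x)-\log f(y)|\le Fd\,\mathscr D(x,y).$$
The sample size $n=n(d)$ satisfies $n^{1/d}\to\infty$.

The density may vary by a factor exponential in $d$. This is the scale at which it affects $\mathcal L_p$ for fixed $p$. Limits are taken as $d\to\infty$, and constants may now depend on $p,\zeta,\Delta,F$. Put
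$$r(x)=(n\omega_df(x))^{-1/d},\qquad\rho=n^{-1/d},\qquad\tau=\sqrt\rho .$$
Thus $r(x)$ is the typical distance from $x$ to its nearest neighbor. Define $b_1=0$ and
$$b_m=\frac{m-1}{m}\,m^{\frac1{m-1}}\quad(m\ge2),\qquad\Phi_{p,m}(s)=m\Big(\frac{s^2}{m^2}+b_m\Big)^{p/2}.$$
We have $b_2=1$, $b_m\ge1$ for $m\ge2$, and $b_m\to1$.

The next three lemmas are proved in Appendix B. Conditioning on one or two sample points replaces $n$ by $n-1$ or $n-2$, which affects none of them.

**Lemma 3.1.** *Under Assumption 1 the following hold uniformly on $\mathcal M$.*

*(i) $r(x)\asymp\rho$, $\mathscr D(x,y)\asymp\|x-y\|$, and $\nu(B(x,h))\le(Ch)^d$. This part holds for all $n$.*

*(ii) The map $\exp_x:B(0,3\tau)\to\mathbb R^D$ is $(1+o(1))$-bi-Lipschitz, and its image contains $\mathcal M\cap B(x,2\tau)$. On this image $r=(1+o(1))r(x)$. The pullback of $n\nu$ has density $e^{o(d)}/(\omega_dr(x)^d)$. In particular,*
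$$n\nu(B(x,h))=e^{o(d)}\big(h/r(x)\big)^d\qquad(h\le2\tau). \tag{3.1}$$

**Lemma 3.2.** *Fix $m\ge2$ and $A,\epsilon>0$. There is $c>0$ such that the following holds for large $d$. Whenever $s=\|x-y\|/r(x)\le A$, there is an $ne^{-cd}$-spread chain from $x$ to $y$ with $m$ edges, each of length at most $(1+\epsilon)r(x)\sqrt{s^2/m^2+b_m}$.*

**Lemma 3.3.** *Fix $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for large $d$, all $x,y\in\mathcal M$ and all $m\ge2$. With probability at least $1-e^{-cd(m-1)}$, every path from $x$ to $y$ that passes through $m-1$ distinct sample points and stays in $B(x,2\tau)$ has length at least*
$$(1-\epsilon)\sqrt{\|x-y\|^2+m^2b_m\,r(x)^2}.$$

The two bounds match, so the best path with $m$ edges costs about $\Phi_{p,m}(s)r(x)^p$. Some $m\ge2$ improves on the direct edge exactly when $s$ exceeds
$$s_p=\min_{m\ge2}\Big(\frac{b_m}{m^{-2/p}-m^{-2}}\Big)^{1/2}>1. \tag{3.2}$$

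**Theorem 3.4.** *Under Assumption 1, let $x,y\in\mathcal M$ satisfy $\|x-y\|/r(x)\to s\in(0,\infty)$. Then*
$$\frac{\ell_p^p(x,y)}{r(x)^p}\longrightarrow\min_{m\ge1}\Phi_{p,m}(s)\quad\text{in probability}.$$
*If $s<s_p$, the edge $\{x,y\}$ is the unique geodesic with probability tending to one.*

*Proof.* Write $r=r(x)$. The upper bound comes from the direct edge for $m=1$, and from Lemma 3.2 and (2.7) for $m\ge2$.

Let $t=\min_{m\ge2}\Phi_{p,m}(s)$. For the remaining claims it suffices to show that, with probability tending to one, all paths with at least two edges cost at least $(t-o(1))r^p$.

Fix an integer $m_0>4^pt$. By (3.1), Lemma 2.4 applies with $L=m_0r/4$ and $\psi(h)=e^{o(d)}(h/r)^d$. So with probability tending to one, in every path with more than $m_0$ edges, the first $m_0$ edges have total length more than $m_0r/4$. Such a path costs more than $tr^p$.

A path with $2\le m\le m_0$ edges and cost at most $tr^p$ stays within $O(r)$ of $x$. By Lemma 3.3, with probability tending to one, every such path costs at least $(1-\epsilon)^p(\Phi_{p,m}(s)-o(1))r^p$. Let $\epsilon\to0$. ∎

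## 4 Spanners for PWSPD in High Dimension

The $k$NN graph joins two sample points when either is among the $k$ nearest neighbors of the other. It is a *1-spanner* if it contains a geodesic between every two sample points.

Chu, Miller and Sheehy [6] showed that $k=O(2^d\log n)$ suffices for $p\ge2$. Theorem 3.9 of [18] shows that for $p>1$ and large $n$ it suffices to take
$$k\ge C_{\mathcal M}\,\frac{f_{\max}}{f_{\min}}\Big(\frac{4}{4^{1-1/p}-1}\Big)^{d/2}\log n. \tag{4.1}$$
Both proofs use shortcuts with two edges. Theorem 3.4 accounts for all shortcuts, and gives the exact exponential rate.

**Theorem 4.1.** *Suppose Assumption 1 holds and $\log\log n=o(d)$. The probability that the $k$NN graph is a 1-spanner tends to $1$ if $\liminf k^{1/d}>s_p$, and to $0$ if $\limsup k^{1/d}<s_p$.*

*Proof.* **Sufficiency.** Fix $s'$ with $s_p<s'<\liminf k^{1/d}$. By (3.1), the expected number of other sample points in $B(X_i,s'r(X_i))$ is $o(k)$. By Chernoff's bound, this number exceeds $k$ with probability at most $e^{-k}$. This is $o(1/n)$, because $\log n=e^{o(d)}$. So with probability tending to one, all sample pairs with $\|x-y\|\le s'r(x)$ are joined in the graph.

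Now condition on a sample pair with $t=\|x-y\|/r(x)>s'$. We show that $\ell_p(x,y)<\|x-y\|$, except with probability $o(n^{-2})$. By a union bound, no geodesic then uses such an edge.

Suppose $t>A$, where $A$ is a large constant. Divide a shortest curve from $x$ to $y$ into $O(t)$ arcs of length at most $r(x)$. By (3.1), every division point $z$ has a sample point within $2r(z)$, except with total probability $O(n)\exp(-2^{d-o(d)})=o(n^{-2})$. These points give a path of cost $O(t)r(x)^p$, which is less than $t^pr(x)^p$ if $A$ is large.

Suppose $s'<t\le A$, and let $m$ attain the minimum in (3.2). The ratio $\Phi_{p,m}(t)/t^p$ decreases in $t$ and is less than $1$ at $s'$. Choose $\epsilon$ with $(1+\epsilon)^{p+1}\Phi_{p,m}(s')<s'^p$. Lemma 3.2 and (2.7) give a path cheaper than the edge, except with probability $4\exp(-c_\epsilon e^{cd})=o(n^{-2})$.

**Necessity.** Fix $\limsup k^{1/d}<s'<s''<s_p$ and condition on $X_1=x$. The number of sample points $y$ with $s'\le\|x-y\|/r(x)\le s''$ is binomial, with mean $M\to\infty$.

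Condition also on one such point $y$. By Theorem 3.4 and (3.1), two things hold with probability $1-o(1)$, uniformly in $y$. The edge $\{x,y\}$ is the unique geodesic, and each endpoint has more than $k$ neighbors closer than the other endpoint. The expected number of points $y$ for which this fails is $o(M)$. So with probability tending to one, some pair has a unique geodesic that is missing from the graph. ∎

The term $m=2$ of (3.2) is $(4/(4^{1-1/p}-1))^{1/2}$, which is the base in (4.1). It is the minimum for $1<p\le4$. Indeed, with $q=2/p$, the ratio
$$\frac{m^{-q}-m^{-2}}{2^{-q}-2^{-2}}=\frac{\int_q^2m^{-u}\log m\,du}{\int_q^22^{-u}\log2\,du}$$
decreases in $q$ for $m\ge3$. At $q=1/2$ it is less than $1.03<b_3$ for $m=3$, and less than $1$ for $m\ge4$. In particular, $(2+o(1))^d$ neighbors are necessary for $p=2$.

For large $p$, longer shortcuts take over. Since $b_m\to1$, we have $s_p\to1$ as $p\to\infty$, whereas the base in (4.1) tends to $\sqrt{4/3}$. The factor $f_{\max}/f_{\min}$, which here can be exponential in $d$, plays no role for any $p$.

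## 5 Global Analysis: Continuum Limits and Sample Size

### 5.1 The Continuum Limit and the Time Constant

Define
$$\mathcal R(x,y)=\inf_\gamma\int_\gamma r^{p-1}ds=(n\omega_d)^{-\frac{p-1}{d}}\mathcal L_p^p(x,y).$$
By Lemma 3.1, $\mathcal R(x,y)\asymp\rho^{p-1}\|x-y\|$. Let
$$\mu_p^\star=\min_{t>0}\frac{(t^2+1)^{p/2}}{t}=\frac{p^{p/2}}{(p-1)^{(p-1)/2}}. \tag{5.1}$$
The minimum is attained at $h=(p-1)^{-1/2}$.

**Theorem 5.1.** *Suppose Assumption 1 holds, and fix $\delta_0>0$. For $x,y\in\mathcal M$ with $\|x-y\|\ge\delta_0$,*
$$\frac{\ell_p^p(x,y)}{\mathcal R(x,y)}\longrightarrow\mu_p^\star\quad\text{in }L^1 .$$
*If also $\log\log n=o(d)$, the convergence holds in probability uniformly over all sample pairs at distance at least $\delta_0$.*

*Proof.* **Upper bound.** Fix a large $m$ and a small $\epsilon$. Cut a curve minimizing $\mathcal R(x,y)$ at points $x=u_0,u_1,\dots,u_J=y$. Choose them so that the arc starting at $u_j$ has length $mh\,r(u_j)$, except that the last arc may be shorter.

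Join consecutive points $u_j$ by independent chains from Lemma 3.2. Concatenate these chains, omitting the intermediate $u_j$. Each omission multiplies the cost of two edges by at most $2^{p-1}$. So the $j$-th arc contributes at most
$$(m+2^p)(1+\epsilon)^p(h^2+b_m)^{p/2}\,r(u_j)^p.$$
A full arc contributes $(1+o(1))mh\,r(u_j)^p$ to $\mathcal R$, and the cost of the last arc is $o(\mathcal R)$. For any $\eta>0$, we can therefore choose $m$ and $\epsilon$ so that the total cost is at most $(1+\eta)\mu_p^\star\mathcal R$ for large $d$.

The $j$-th chain lies in $B_j=B(u_j,Cm\rho)$. Minimality of the curve gives $\|u_i-u_j\|\gtrsim|i-j|m\rho$ for $i,j<J$, so $\sum_j\mathbf 1_{B_j}\le C$. By independence, the $k$-point sums of Definition 1.2 for the whole chain are bounded by integrals against $(ne^{-cd}\sum_j\mathbf 1_{B_j}\nu)^{\otimes k}$. Hence
$$\Lambda_{Cne^{-cd}}(x,y)\le(1+\eta)\mu_p^\star\mathcal R(x,y). \tag{5.2}$$
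By (2.6), $\mathbb E\ell_p^p\le(1+o(1))\mu_p^\star\mathcal R$.

**Lower bound.** Fix $\epsilon$, and let $m_0=1+\lceil3\log n/(cd)\rceil$ with $c$ from Lemma 3.3. By a union bound, with probability $1-O(1/n)$ the conclusion of that lemma holds for all $m\ge m_0$ and all pairs of endpoints in $\mathcal X_n\cup\{x,y\}$. Since $m_0=O(\log(1/\rho))$, we have $\tau/m_0\gg\rho$.

Cut the geodesic at $u_0=x,u_1,\dots$, where $u_{j+1}$ is the first vertex after $u_j$ at distance at least $\tau$ from $u_j$. Consider a piece with $m$ edges, and put $l=\|u_{j+1}-u_j\|$.

- If $l>2\tau$, its last edge has length at least $l/2$ and costs at least $l\tau^{p-1}/2$.
- If $m<m_0$, the piece costs at least $l(\tau/m_0)^{p-1}$.
- Otherwise Lemma 3.3 applies. Since $b_m\ge1$, (5.1) shows that the piece costs at least
$$(1-\epsilon)^pm\big(l^2/m^2+r(u_j)^2\big)^{p/2}\ge(1-\epsilon)^p\mu_p^\star\,r(u_j)^{p-1}l.$$

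In each case the cost is at least $((1-\epsilon)^p-o(1))\mu_p^\star\mathcal R(u_j,u_{j+1})$. The last $u_j$ is within $\tau$ of $y$, so its $\mathcal R$-distance to $y$ is $o(\mathcal R(x,y))$. Summing over $j$ gives the lower bound in probability. Together with the bound on the mean, this gives convergence in $L^1$.

The lower bound is already uniform over sample pairs. If $\log\log n=o(d)$, then (5.2) and (2.7) allow a union bound for the upper bound as well. ∎

**Corollary 5.2.** *For every $p>1$, $\ \mu_{p,d}\sim\mu_p^\star\,(d/2\pi e)^{(p-1)/2}$ as $d\to\infty$.*

*Proof.* Take the uniform measure on the unit sphere $\mathbb S^d$, and two points at distance $1$. Choose $n(d)\ge d^d$ so large that the two sides of (1.1) differ by a relative error of at most $1/d$, with probability at least $1-1/d$. Theorem 5.1 gives $\mu_{p,d}\,\omega_d^{(p-1)/d}\to\mu_p^\star$. ∎

For example, $\mu_{2,d}\sim\sqrt{2d/(\pi e)}$. For comparison, the moment estimate of [5] gives $\mu_{p,d}=O(d^{p/2})$.

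The condition $n^{1/d}\to\infty$ is necessary. Suppose $n^{1/d}$ is bounded and $\|x-y\|=s$ for a small constant $s$. By Lemma 3.1(i), $B(x,s)$ contains no sample point with probability tending to one, and then $\ell_p^p=s^p$. But $\mathcal R\asymp s$. So no normalization makes $\ell_p$ consistent for $\mathcal L_p$ at all fixed distances.

### 5.2 Exponential Sample Sizes

We next identify what the PWSPD measures when $n^{1/d}$ stays bounded. Fix laws $P_1,\dots,P_J$ on $\mathbb R^q$ with bounded densities and finite second moments, and positive weights $w_a$ summing to one. Let
$$\nu=\sum_aw_aP_a^{\otimes d}\quad\text{on }\mathbb R^{qd}.$$
This covers the cube, the standard Gaussian, and spherical Gaussian mixtures with means at distances of order $\sqrt d$.

For labels $a,b$ and $R>0$, define
$$I_{ab}(R)=\inf\sum_{i=1}^m\big(\mathbb E\|U_i-U_{i-1}\|^2\big)^{p/2}.$$
The infimum is over $m\ge1$, labels $a=a_0,a_1,\dots,a_m=b$, and random vectors $U_0,\dots,U_m\in\mathbb R^q$ satisfying the following constraints. For every $S\subset\{1,\dots,m-1\}$, with $\bar S=S\cup\{0,m\}$,
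$$\mathrm{KL}\Big(\operatorname{law}(U_{\bar S})\,\Big\|\,\bigotimes_{i\in\bar S}P_{a_i}\Big)\le R\,|S|. \tag{5.3}$$
The case $S=\emptyset$ says that $(U_0,U_m)\sim P_a\otimes P_b$. Constraints of this form are familiar from the multivariate covering lemma of information theory [7].

**Theorem 5.3.** *Let $x\sim P_a^{\otimes d}$ and $y\sim P_b^{\otimes d}$ be independent of each other and of the sample. If $d^{-1}\log n\to R\in(0,\infty)$, then $d^{-p/2}\ell_p^p(x,y)\to I_{ab}(R)$ in probability.*

*Proof.* **Upper bound.** Take a nearly optimal law and mix it, with small weight $\epsilon$, with $\bigotimes_iP_{a_i}$. This changes the objective arbitrarily little. By convexity, (5.3) now holds with $(1-\epsilon)R$ in place of $R$.

Stack $d$ independent copies to obtain points $Z_0,\dots,Z_m\in\mathbb R^{qd}$. The pair $(Z_0,Z_m)$ is distributed as $(x,y)$. By the law of large numbers, the following event $E$ has probability tending to one:

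- $\|Z_i-Z_{i-1}\|^2\le d\,(\mathbb E\|U_i-U_{i-1}\|^2+\epsilon)$ for every $i$;
- for every nonempty $S$, the density of $Z_{\bar S}$ with respect to $\bigotimes_{i\in\bar S}P_{a_i}^{\otimes d}$, evaluated at $Z_{\bar S}$, is at most $e^{(1-\epsilon/2)R|S|d}$.

The density in the second item is also the conditional density of $Z_S$ given the endpoints. With probability tending to one, the endpoints satisfy $\mathbb P[E\mid Z_0,Z_m]\ge1/2$. Condition on such endpoints and on $E$. Since $P_a^{\otimes d}\le\nu/w_a$, the resulting chain is $\lambda$-spread with
$$\lambda=\frac{2m}{\min_aw_a}\,e^{(1-\epsilon/2)Rd}=o(n).$$
Now apply (2.7).

**Lower bound.** Suppose $\mathbb P[\ell_p^p\le td^{p/2}]$ stays bounded away from zero along a subsequence. We show that $I_{ab}(R)\le t$.

The densities are bounded, so $n\nu(B(z,h))\le(Ch/\sqrt d)^{qd}$. Apply Lemma 2.4 with $L=m_0\sqrt d/(4C)$. With probability tending to one, all paths with more than $m_0$ edges cost at least $m_0(4C)^{-p}d^{p/2}$. Fix $m_0$ so that this exceeds $td^{p/2}$.

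Round the edge lengths of the geodesic up to a fine grid, and pass to a further subsequence. We obtain a fixed $m\le m_0$, fixed labels $a_i$, and fixed numbers $h_i$ with $\sum h_i^p\le t+\epsilon$. They have the property that the following event $A$ has probability at least some $\beta>0$: the geodesic $Z$ has $m$ edges, its vertices come from the components $a_i$, and its edge lengths are at most $h_i\sqrt d$.

Conditioned on $A$, the vector $Z_{\bar S}$ has density at most $n^{|S|}/\beta$ with respect to $\bigotimes_{i\in\bar S}P_{a_i}^{\otimes d}$. Its relative entropy is therefore at most $|S|\log n+\log(1/\beta)$.

Choose one of the $d$ coordinate blocks uniformly at random, and let $U_i$ be that block of $Z_i$. Relative entropy with respect to a product measure is superadditive and convex. Hence $(U_i)$ satisfies (5.3) up to $o(1)$, and $\mathbb E\|U_i-U_{i-1}\|^2\le h_i^2$.

The entropy bounds imply tightness. By lower semicontinuity, a weak limit satisfies (5.3) and has objective at most $t+\epsilon$. ∎

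For a single component and small $R$, the limit is just the Euclidean value. Indeed, (5.3) bounds the relative entropy of each consecutive pair by $2R$. By lower semicontinuity, as $R\to0$ each edge costs at least $1-o(1)$ times the direct edge, so $m=1$ is optimal. Thus exponentially many samples are needed before $\ell_p$ departs from the Euclidean distance at leading order.

## 6 Conclusion and Future Work

The spread cost $\Lambda_n$ plays for arbitrary data the role that $\mathcal L_p$ plays on a fixed manifold. It always determines the PWSPD up to a factor of order $p$, and it becomes exact in the high-dimensional settings above. Evaluating it gave the time constant, the sample size needed for consistency, and the exponential degree of $k$NN spanners.

Several questions remain. Our exact limits keep $p$ fixed. When $f_{\max}/f_{\min}$ is bounded, density matters only for $p$ of order $d$, and there thinning a chain is expensive. Our estimates concern the leading order and say nothing about fluctuation exponents. Finally, evaluating $I_{ab}(R)$ for Gaussian mixtures would show which $p$ best separates clusters at a given sample size.

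## A Proofs for Section 2

*Proof of Theorem 2.6.* The first equivalence is (2.4). Let $\mathcal F$ be the right side of (2.10), and put $s_j=2^{-j}\|x-y\|$. The function $(w,h)\mapsto\nu(B(w,h))$ is log-concave, so $r_n$ is convex. It is also 1-Lipschitz, and it is bounded away from zero because $\nu$ has no atoms.

**Lower bound.** Let $Z$ be an $(n/8)$-spread chain. Parametrize it by length from $x$, and let $e(t)$ be the length of the edge in use at time $t$. Then $\operatorname{cost}(Z)=\int e(t)^{p-1}dt$.

Fix $s=s_j$ with $j\ge1$. The function
$$\psi(h)=\frac n8\sup_{w\in B(x,2s)}\nu(B(w,h))$$
is log-concave, and is at most $1/8$ for $h<g_x(2s)$. Apply Lemma 2.4 with $L=2s$ and $m=\lfloor4s/g_x(2s)\rfloor+1$. With probability at least $1/2$, the interval $[s,2s]$ meets at most $m$ edges, and then
$$\int_s^{2s}e(t)^{p-1}dt\ge s^pm^{1-p}\gtrsim s\min\{s,g_x(2s)\}^{p-1}\gtrsim\int_{2s}^{4s}\min\{t,g_x(t)\}^{p-1}dt.$$
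Sum over $j$, and repeat the argument from $y$. This gives $\Lambda_{n/8}\gtrsim\mathcal F$, and (2.1) gives $\Lambda_n\gtrsim\mathcal F$.

**Upper bound.** Choose $w_j\in B(x,s_j)$ with $r_n(w_j)\le2g_x(s_j)$, and choose $w_j'$ near $y$ in the same way. Let $\gamma$ be the polygonal curve $x,\dots,w_1,w_0,w_0',w_1',\dots,y$. Put $\bar r(w)=\min\{r_n(w),\|w-x\|,\|w-y\|\}$.

The segment $[w_{j+1},w_j]$ has length at most $2s_j$. By convexity, $\bar r\le\min\{s_j,2g_x(s_{j+1})\}$ on it. The other segments are bounded similarly, so $\int_\gamma\bar r^{\,p-1}\lesssim\mathcal F$.

We claim that for $v\in\gamma$ and $h\le\min\{r_n(v),\|x-y\|\}$,
$$\int_{\gamma\cap B(v,h)}\bar r^{\,p-1}\gtrsim h^p. \tag{A.1}$$
Indeed, $\|w-v\|$ takes every value in $[0,h/2]$ on $\gamma$. Discard the values within $h/16$ of $\|x-v\|$ or $\|y-v\|$. The remaining values correspond to a part of $\gamma$ of length at least $h/4$, on which $\bar r\ge h/16$.

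If $r_n>\|x-y\|$ somewhere on $\gamma$, then (A.1) shows that the empty chain costs $O(\mathcal F)$. Otherwise, choose $v_1,v_2,\ldots\in\gamma$ successively, with $h_i=r_n(v_i)$. Take $v_i$ to maximize $r_n$ among the points of $\gamma$ outside the open balls of radius $3h_l$ about $v_l$, $l<i$. The process stops by compactness. The balls $B(v_i,h_i)$ are disjoint, and the tripled open balls cover $\gamma$.

Since $\gamma$ is connected, some sequence of distinct tripled balls, each meeting the next, leads from $x$ to $y$. For each ball in this sequence, independently draw a point from $\nu$ conditioned on $B(v_i,h_i)$. The resulting chain is $n$-spread, because these balls are disjoint and have mass at least $1/n$. Its cost is $O(\sum h_i^p)$, which is $O(\mathcal F)$ by (A.1). ∎

## B Proofs for Section 3

*Proof of Lemma 3.1.* A closed manifold of reach at least $\zeta$ has sectional curvatures in $[-2\zeta^{-2},\zeta^{-2}]$ and injectivity radius at least $\pi\zeta$ [1, Proposition A.1]. It satisfies $\mathscr D(x,y)\le2\zeta\arcsin(\|x-y\|/2\zeta)$ when $\|x-y\|<2\zeta$ [4]. With the diameter bound, this gives $\mathscr D(x,y)\asymp\|x-y\|$, and the ratio tends to one at small distances.

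By Rauch's comparison theorem, the differential of $\exp_x$ at a small vector $v$ has singular values $1+O(\|v\|^2)$, uniformly in $d$. On $B(0,9\tau)$ it therefore distorts lengths by $1+o(1)$ and volumes by $e^{o(d)}$. The density $f$ varies by a factor $e^{o(d)}$ there. This proves (ii).

The same estimate on a ball of small fixed radius gives $\operatorname{vol}(\mathcal M)\ge c^d\omega_d$. By Bishop's inequality, a geodesic ball of radius $h\le\Delta$ has volume at most $(Ch)^d\omega_d$. Since $f=1/\operatorname{vol}(\mathcal M)$ somewhere, the bound on $\log f$ gives $(\omega_df)^{1/d}\asymp1$. The rest of (i) follows. ∎

In the next two proofs we work in the chart of Lemma 3.1(ii), rescaled so that $x=0$ and $r(x)=1$. The measure $n\nu$ then has density $e^{o(d)}/\omega_d$.

*Proof of Lemma 3.2.* Let $v=(1+\epsilon)m^{1/(m-1)}$. Let $Z_0=0,Z_1,\dots,Z_m=y$ be a random walk with $N(0,\frac vdI_d)$ steps, conditioned to end at $y$. By the law of large numbers, uniformly in $s\le A$,
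$$\|Z_i-Z_{i-1}\|^2=s^2/m^2+(1+\epsilon)b_m+o(1)\quad\text{in probability}.$$

Let $S\subset\{1,\dots,m-1\}$ have $k\ge1$ elements, which cut $[0,m]$ into gaps $l_0,\dots,l_k$. In each coordinate, the covariance matrix of $Z_S$ has determinant $(v/d)^k\,l_0\cdots l_k/m$. We have
$$\frac{l_0\cdots l_k}{m}\ge1-\frac km\ge m^{-\frac{k}{m-1}} .$$
The second inequality holds because $\log(1-k/m)$ is concave in $k$, with equality at $k=0$ and $k=m-1$. So the determinant is at least $((1+\epsilon)/d)^k$.

Let $\phi_S$ be the density of $Z_S$. By the law of large numbers for $\log\phi_S(Z_S)$, and since $\omega_d=(2\pi e/d)^{d/2}e^{o(d)}$, with probability tending to one
$$\omega_d^k\,\phi_S(Z_S)\le(1+\epsilon)^{-kd/3}.$$

Condition on these inequalities for all $S$, and on the estimates for the edge lengths. The conditional density of $Z_S$ is then at most $2\omega_d^{-k}(1+\epsilon)^{-kd/3}$ everywhere, and the chain stays in the chart. There are at most $m^k$ ordered $k$-tuples of indices. Hence the image of the chain in $\mathcal M$ is $\lambda$-spread with $\lambda=n(1+\epsilon)^{-d/3}e^{o(d)}$. Its edges satisfy the stated bound for large $d$. ∎

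*Proof of Lemma 3.3.* Let $\eta=\epsilon/2$, and let $s=\|y\|$ in the chart. A path violating the conclusion has length at most $L=(1-\eta)\sqrt{s^2+m^2b_m}$ in the chart.

Round its edge lengths up to positive multiples $a_i$ of $\eta L/m$. Their mean $\bar a$ is at most $(1+\eta)L/m$, and there are at most $(2e/\eta)^m$ choices of $a=(a_i)$. With $z_0=0$ and $z_m=y$, consider the convex set
$$\mathcal K(a)=\{(z_1,\dots,z_{m-1}):\|z_i-z_{i-1}\|\le a_i\text{ for all }i\}\subset\mathbb R^N,\qquad N=d(m-1).$$

Permuting the increments preserves volume, so all permutations of $a$ give sets of equal volume. The Minkowski average of these sets lies in $\mathcal K(\bar a,\dots,\bar a)$. By the Brunn–Minkowski inequality, $\operatorname{vol}\mathcal K(a)\le\operatorname{vol}\mathcal K(\bar a,\dots,\bar a)$.

With $\theta=1-\eta^2$, the last set lies in the ellipsoid
$$\sum_{i=1}^m\Big\|z_i-z_{i-1}-\frac ym\Big\|^2\le m\bar a^2-\frac{s^2}{m}\le\theta^2mb_m=\theta^2(m-1)m^{\frac1{m-1}}.$$
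The quadratic form on the left has determinant $m$ in each coordinate. The volume of the ellipsoid is therefore at most
$$\omega_N\,m^{-d/2}\Big(\theta^2(m-1)m^{\frac1{m-1}}\Big)^{N/2}\le\Big(\frac{2\pi e\,\theta^2}{d}\Big)^{N/2}=\big(\theta^de^{o(d)}\omega_d\big)^{m-1}.$$

Thus the expected number of violating paths is at most $(2e/\eta)^m(\theta^de^{o(d)})^{m-1}$, where the $o(d)$ term does not depend on $m$, $x$ or $y$. For large $d$ this is at most $e^{-cd(m-1)}$. ∎
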